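# Finding Sparse Modulators for Conditional SAGE Relaxations is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional SAGE relaxations bound the minimum of a signomial over a set $X$. They can be strengthened through multiplication by a *modulator*, which here means a signomial with positive coefficients. Murray, Chandrasekaran, and Wierman asked what is gained by adapting the modulator to $X$, and how a good one can be found efficiently. We show that the gain can be exponential at high accuracy, and that the search is NP-hard.

For a univariate signomial of binary encoding length $s$, it is NP-hard to tell whether some modulator with at most $s$ terms gives the exact minimum, or every modulator with at most $2^{s^{1/6}}$ terms has error at least $2^{-s}$. In many variables, any fixed polynomial gap remains NP-hard for constant additive error and polynomially bounded data. Conversely, if the positive terms of an $m$-term signomial may be inflated by a factor $1+\eta$, then any $N$-term modulator certifying its nonnegativity can be replaced by an explicit one that is independent of $X$ and has at most $N^{\log m/\log(1+\eta)}$ terms.

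**Keywords: signomial programming, SAGE certificates, Pólya multipliers, proof search, hardness of approximation.**

## 1 Introduction

A signomial is a finite real linear combination of exponentials $\boldsymbol x\mapsto\exp(\boldsymbol\alpha_i\cdot\boldsymbol x)$. Chandrasekaran and Shah [4] proposed to certify nonnegativity of such a function by splitting it into nonnegative pieces that each have at most one negative coefficient. These are the Sums-of-AM/GM Exponential (SAGE) certificates. Murray, Chandrasekaran, and Wierman [15] showed that the certificates remain tractable when the pieces need only be nonnegative on a tractable convex set $X$.

When $f-\gamma$ has no certificate, one may still exist for $w\cdot(f-\gamma)$, where the modulator $w$ has positive coefficients. The minimax-free hierarchy of [15] takes $w=\mathrm{Sig}(\boldsymbol\alpha,\boldsymbol 1)^\ell$, a power of the sum of the monomials of $f-\gamma$. This choice ignores $X$, and its number of terms grows quickly with $\ell$. The concluding section of [15] therefore raises two questions. How much better can a modulator $\mathrm{Sig}(\hat{\boldsymbol\alpha},\boldsymbol 1)^\ell$ be when $\hat{\boldsymbol\alpha}$ is adapted to $X$? And can a good $\hat{\boldsymbol\alpha}$ be found efficiently from the problem data?

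The main result of this article is a negative answer to the second question, assuming $\mathrm P\ne\mathrm{NP}$. Hardness of signomial optimization does not imply this. It suggests that small certificates sometimes fail to exist, but it leaves open the possibility of finding them whenever they do exist. In our instances the minimum is zero by inspection, and all the difficulty lies in choosing the modulator.

### 1.1 Article outline and contributions

Section 2 recalls conditional SAGE certificates, introduces the dual functionals behind our lower bounds, and reviews earlier work.

Section 3 proves that it is NP-hard to distinguish polynomial from exponential modulator size (Theorem 3). The instances are univariate, with exponents written in binary and an exponentially small error tolerance. The set $X$ can be $[0,1]$ or $\mathbb R$. The lower bound applies to modulators with arbitrary real exponents and arbitrary positive coefficients.

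Section 4 treats signomials that are quadratic in $\exp\boldsymbol x$, over products of simplices. There any fixed polynomial gap is NP-hard, with polynomially bounded data and constant additive error (Theorem 11). The same signomials give an unconditional answer to the first question: at high accuracy, two terms adapted to $X$ can replace exponentially many terms chosen without knowing $X$ (Theorem 14).

Section 5 shows that high accuracy is necessary for an exponential gain. At a fixed relative error in the coefficients, adaptation saves at most a quasi-polynomial number of terms (Theorem 15).

### 1.2 Notation and conventions

For an $m\times n$ matrix $\boldsymbol\alpha$ with distinct rows $\boldsymbol\alpha_i$, we write $\mathrm{Sig}(\boldsymbol\alpha,\boldsymbol c)$ for $\sum_i c_i\exp(\boldsymbol\alpha_i\cdot\boldsymbol x)$. The coefficient of a signomial $g$ at exponent $\boldsymbol\beta$ is $g_{\boldsymbol\beta}$. A *posynomial* is a signomial with nonnegative coefficients. We put $f_X^\star=\inf_X f$, $[r]=\{1,\dots,r\}$, and $(t)_+=\max\{t,0\}$. Logarithms are natural.

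A signomial is encoded by listing its nonzero terms, with exponents and coefficients in binary. It is *NP-hard to distinguish* (a) from (b) if some polynomial-time map sends the yes-instances of an NP-complete problem to (a) and the no-instances to (b).

## 2 Background

### 2.1 Conditional SAGE certificates and modulators

Let $X\subset\mathbb R^n$. A signomial is *$X$-AGE* if it is nonnegative on $X$ and has at most one negative coefficient. It is *$X$-SAGE* if it is a finite sum of $X$-AGE functions. Multiplication by a monomial preserves the $X$-AGE property, so multiplication by a posynomial preserves the $X$-SAGE property.

We also need *sparsity preservation* [15, Corollary 5], proved for $X=\mathbb R^n$ in [14]. If an $X$-SAGE signomial has negative terms, then it is a sum of $X$-AGE functions, one for each negative term. Each summand consists of that negative term and a share of the positive terms. In particular, allowing extra exponents in the summands changes nothing.

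**Definition 1 (Modulated bounds).** A *modulator* is a nonzero posynomial $w$, and its *size* is its number of terms. The bound it gives for $f$ over $X$ is
$$
f_X[w]=\sup\{\gamma : w\cdot(f-\gamma)\text{ is }X\text{-SAGE}\}\le f_X^\star .
$$

If $w$ has size $N$ and $f-\gamma$ has $m$ terms, then the convex program for $f_X[w]$ is indexed by between $N$ and $Nm$ exponents. The size of the expanded modulator therefore governs the size of the relaxation.

### 2.2 A family of dual functionals

The following lemma is a special case of the description of the dual cone in [15, Section 3.2].

**Lemma 2.** *Let $S\subset X$ be finite and nonempty, and let $b:S\to(0,\infty)$. Define*
$$
v(\boldsymbol\beta)=\max_{\boldsymbol x\in S}b(\boldsymbol x)e^{\boldsymbol\beta\cdot\boldsymbol x},\qquad L(g)=\sum_{\boldsymbol\beta}g_{\boldsymbol\beta}\,v(\boldsymbol\beta).
$$
*Then every signomial $f$ and every modulator $w$ satisfy*
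$$
f_X[w]\le L(wf)/L(w). \tag{1}
$$

*Proof.* Let $g$ be $X$-AGE, with no negative coefficient except possibly at $\boldsymbol\beta_0$. If $\boldsymbol x\in S$ attains the maximum in $v(\boldsymbol\beta_0)$, then $L(g)\ge b(\boldsymbol x)g(\boldsymbol x)\ge0$. Thus $L$ is nonnegative on $X$-SAGE functions. Apply this to $w(f-\gamma)$ and use $L(w)>0$. ∎

### 2.3 Multipliers and proof search

Modulation goes back to Pólya's theorem on multipliers that remove the negative coefficients of a positive form; see [17] for a quantitative version. Wang, Jaini, Yu, and Poupart [18] proved that the minimax-free hierarchy converges for compact convex $X$ and rational exponents. Dressler and Murray [7] extended this to real exponents. They also observed that changing $\hat{\boldsymbol\alpha}$ can reduce the number of terms at each level [7, Example 4.5]. These results establish that modulators exist. We know of no earlier hardness result for finding a small one.

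In proof complexity, the corresponding question is whether a proof system is *automatable*. Atserias and Müller [3] proved that it is NP-hard to distinguish polynomial from exponential refutation length in Resolution. Analogues followed for Cutting Planes [9] and for algebraic systems [6]. Theorem 3 is modeled on their statement, and Lemma 9 resembles their step from proofs that mention many indices to proofs that are long. Those reductions concern Boolean formulas, however. They do not address multipliers with real exponents, or the AM/GM inequality.

Several other tools are borrowed. Encoding hard problems in sparse univariate polynomials goes back to Plaisted [16]. The game in Section 3 is related to multidimensional energy games [5], and the ranks in Lemma 6 are the usual attractor ranks. Alekhnovich and Razborov [1] derived non-automatability from a gap in a combinatorial problem, as we do in Section 4. Theorem 15 is a size–degree trade-off in the spirit of [2], and its modulator is the catalyst of Duan, Feng, Li, and Ying [8].

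## 3 An exponential gap in one variable

This section proves the following theorem.

**Theorem 3.** *Fix a set $X$ with $[0,1]\subset X\subset\mathbb R$. Given a univariate signomial $f$ with integer exponents and coefficients, encoding length $s$, and $f_X^\star=0$, it is NP-hard to distinguish between these cases.*

*(a) Some $w=\mathrm{Sig}(\hat{\boldsymbol\alpha},\boldsymbol 1)$ with at most $s$ terms has $f_X[w]=0$. Its exponents are integers whose bit length is polynomial in $s$.*

*(b) Every modulator $w$ with at most $2^{s^{1/6}}$ terms has $f_X[w]\le-2^{-s}$.*

Section 3.1 relates the exponents of a modulator to positions in a two-player game, and Section 3.2 gives a small example. Section 3.3 builds a game that can be won with few positions exactly when an instance of Partition is solvable. Section 3.4 completes the proof.

### 3.1 Signomials that encode a game

Let $A^+$ and $A^-$ be disjoint finite nonempty sets of integers, with $A^-$ contained in the interval $(\min A^+,\max A^+)$. Put $R=|A^-|$ and
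$$
h(x)=R\sum_{a\in A^+}e^{ax}-\sum_{a\in A^-}e^{ax},\qquad f(x)=(e^x-2+e^{-x})\,h(x). \tag{2}
$$
Each $e^{ax}$ with $a\in A^-$ is less than the sum of the two extreme monomials of $h$. Hence $h>0$, so $f\ge0$ on $\mathbb R$ and $f(0)=0$.

In each round of the game, an adversary adds an element of $A^-$ to the current position. The player then subtracts an element of $A^+$, and tries to return to a given finite set $B\subset\mathbb R$.

**Definition 4 (Closed sets and surviving positions).** The set $B$ is *closed* if $B+A^-\subset B+A^+$. For any finite $B$, put $B_0=B$ and
$$
B_{t+1}=\{\beta\in B_t:\ \text{for each } a\in A^-\text{ there are } a'\in A^+,\ \beta'\in B_t\text{ with }|\beta+a-a'-\beta'|<1\}.
$$

From a point of $B_t$, the player can stay in $B$ for $t$ rounds, with a rounding error below one in each round.

**Lemma 5.** *If $B$ is nonempty and closed, then $w=\sum_{\beta\in B}e^{\beta x}$ makes $wh$ a posynomial. Moreover, $f_X[w]=0$ whenever $0\in X$.*

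*Proof.* At any exponent, the negative contributions to $wh$ total at most $R$. If there is one, closedness provides a positive contribution of at least $R$. So $wh$ is a posynomial. Since $e^x-2+e^{-x}$ is $\mathbb R$-AGE, the product $wf$ is $X$-SAGE. Thus $0\le f_X[w]\le f(0)=0$. ∎

The next lemma is a quantitative converse. The double zero of $f$ prevents AM/GM inequalities from compensating for a lost game.

**Lemma 6.** *Suppose $[0,1]\subset X$. Put $M=R|A^+|$ and $C=\sum_\alpha|f_\alpha|$, and let $D$ be the largest absolute value of an exponent of $f$. If a modulator $w$ of size $N$ has exponent set $B$ with $B_T=\emptyset$, then*
$$
f_X[w]\le-\frac{1}{4CD^2(2MN)^{2T}}. \tag{3}
$$

*Proof.* For $\beta\in B$, let $\mathrm{rk}(\beta)\in\{0,\dots,T-1\}$ be the largest $t$ with $\beta\in B_t$. Since $\beta\notin B_{\mathrm{rk}(\beta)+1}$, there is a point $\theta_\beta\in\beta+A^-$ such that
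$$
|\theta_\beta-(\beta'+a')|\ge1\quad\text{for all }a'\in A^+\text{ and all }\beta'\in B\text{ with }\mathrm{rk}(\beta')\ge\mathrm{rk}(\beta). \tag{4}
$$
Define
$$
\lambda_\beta=\frac{(2MN)^{-\mathrm{rk}(\beta)}}{N},\qquad \psi(t)=\sum_{\beta\in B}\lambda_\beta\,(t-\theta_\beta)_+ .
$$
The function $\psi$ is convex and piecewise linear, with slopes in $[0,1]$. Its second difference is
$$
\Psi(t)=\psi(t+1)-2\psi(t)+\psi(t-1)=\sum_{\beta\in B}\lambda_\beta\,(1-|t-\theta_\beta|)_+ .
$$

Fix $\beta'\in B$. By (2),
$$
\sum_\alpha f_\alpha\,\psi(\beta'+\alpha)=R\sum_{a'\in A^+}\Psi(\beta'+a')-\sum_{a\in A^-}\Psi(\beta'+a).
$$
The last sum is at least $\Psi(\theta_{\beta'})\ge\lambda_{\beta'}$. By (4), a point $\beta$ contributes to $\Psi(\beta'+a')$ only if $\mathrm{rk}(\beta)>\mathrm{rk}(\beta')$, and in that case $\lambda_\beta\le\lambda_{\beta'}/(2MN)$. The first expression on the right is therefore at most $\lambda_{\beta'}/2$. With $\delta=(2MN)^{-T}$, we obtain
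$$
\sum_\alpha f_\alpha\,\psi(\beta'+\alpha)\le-\lambda_{\beta'}/2\le-\delta. \tag{5}
$$

Now put $\rho=\delta/(2CD^2)$ and $v=\exp(\rho\psi)$. Since $\rho\psi$ is a maximum of finitely many affine functions with slopes in $[0,1]\subset X$, the function $v$ has the form required by Lemma 2. The numbers $y_\alpha=\rho(\psi(\beta'+\alpha)-\psi(\beta'))$ satisfy $|y_\alpha|\le\rho D\le1$, so $|e^{y_\alpha}-1-y_\alpha|\le\rho^2D^2$. Using $\sum_\alpha f_\alpha=0$ and (5), we find
$$
\sum_\alpha f_\alpha\,v(\beta'+\alpha)=v(\beta')\sum_\alpha f_\alpha e^{y_\alpha}\le v(\beta')\,(-\rho\delta+C\rho^2D^2)=-\frac{\delta^2}{4CD^2}\,v(\beta').
$$
Multiply by $w_{\beta'}>0$, sum over $\beta'\in B$, and apply (1). ∎

Note that (3) involves neither the coefficients of $w$ nor the magnitude of its exponents.

### 3.2 A first worked example

Take $A^-=\{0\}$ and $A^+=\{-10,10\}$, so that
$$
f(x)=(e^x-2+e^{-x})(e^{10x}-1+e^{-10x}).
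$$
The set $\{0,10\}$ is closed, because the player can alternate between its two points. Correspondingly $(1+e^{10x})h=e^{20x}+e^{-10x}$, and this modulator gives the exact bound. For $B=\{0,5\}$ we have $B_1=\emptyset$. By Lemma 6, every modulator $w_0+w_5e^{5x}$ leaves a gap on $[0,1]$, and the gap is bounded away from zero over all positive $w_0,w_5$.

### 3.3 A game for the Partition problem

An instance of Partition consists of positive integers $u_1,\dots,u_d$ with $d\ge2$. It is *solvable* if $\sum_p z_pu_p=0$ for some $\boldsymbol z\in\{\pm1\}^d$. Deciding this is NP-complete [11]. Fix an integer $k\ge1$, and put
$$
U=\max_p u_p,\qquad T=4dk,\qquad R=88dT.
$$

In the game below, the adversary announces *symbols* from $[R]$. The player adds $\pm u_1,\dots,\pm u_d$ to a register, one number per round, and then moves to a register named by the adversary. A solution of the instance lets the player leave every register at zero. Without a solution, the position retains a record of many announced symbols.

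A *state* is a triple $\xi=(i,p,\sigma)\in[R]\times[d]\times[R]$, with *register* $i$, *stage* $p$, and *label* $\sigma$. Let $\Lambda$ be the free abelian group with basis vectors $\boldsymbol e_\sigma$ and $\boldsymbol g_\sigma$ for each symbol $\sigma$, and $\boldsymbol q_\xi$ for each state $\xi$.

A *reply* is a triple $\mu=(\xi,\sigma',z)$, where $\xi=(i,p,\sigma)$ is a state, $\sigma'$ is a symbol, and $z=\pm1$. We say that $\mu$ *reads* $\sigma'$, and that it has register $i$ and stage $p$. Its *tail* is $\xi$, and its *head* is
$$
\xi'=\begin{cases}(i,p+1,\sigma')&\text{if }p<d,\\ (\sigma',1,\sigma')&\text{if }p=d.\end{cases}
$$
Its displacement is
$$
\Delta(\mu)=\boldsymbol q_{\xi'}-\boldsymbol q_\xi+z\,u_p\,\boldsymbol g_i-\boldsymbol e_{\sigma'}\in\Lambda .
$$

To pass to the integers, list the basis of $\Lambda$ with $\boldsymbol g_R$ last. Let $\kappa:\Lambda\to\mathbb Z$ be the homomorphism sending basis vector number $j=0,1,\dots$ to $2T(2TU+1)^j$. Call a vector *small* if all its coordinates lie in $[-TU,TU]$. Balanced expansions in base $2TU+1$ give two facts.

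- **(K1)** The images of distinct small vectors differ by at least $2T$.
- **(K2)** The image of a nonzero small vector has the sign of its last nonzero coordinate.

Define
$$
A^-=\{\kappa(\boldsymbol e_\sigma):\sigma\in[R]\},\qquad A^+=\{-\kappa(\Delta(\mu)):\mu\text{ a reply}\}. \tag{6}
$$
By (K1) these sets are disjoint, with $|A^-|=R$ and $|A^+|=2R^3d$. If $\mu$ has register $R$, then (K2) shows that $\kappa(-\Delta(\mu)-\boldsymbol e_\sigma)$ has sign $-z$. Both signs occur, so $A^-\subset(\min A^+,\max A^+)$, as Section 3.1 requires.

**Lemma 7.** *If the instance is solvable, then there is a nonempty closed set $B\subset\mathbb Z$ with $|B|\le R^2d$.*

*Proof.* Let $\boldsymbol z$ be a solution. For $\xi=(i,p,\sigma)$, put
$$
\boldsymbol y_\xi=\boldsymbol q_\xi+\Big(\sum_{j<p}z_ju_j\Big)\boldsymbol g_i .
$$
For any symbol $\sigma'$, the reply $\mu=(\xi,\sigma',z_p)$ with head $\xi'$ satisfies $\boldsymbol y_\xi+\boldsymbol e_{\sigma'}+\Delta(\mu)=\boldsymbol y_{\xi'}$. When $p=d$, this uses $\sum_j z_ju_j=0$. The numbers $\kappa(\boldsymbol y_\xi)$ therefore form a closed set. ∎

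The game does not force the player to behave in this orderly way. A reply may read a symbol that was never announced, or leave a state that was never entered. The next lemma covers every such possibility.

Call a symbol $\sigma$ *visible* in $\boldsymbol y\in\Lambda$ if $\boldsymbol y$ has a nonzero coordinate at $\boldsymbol e_\sigma$, at $\boldsymbol g_\sigma$, or at some $\boldsymbol q_\xi$ where $\xi$ has label $\sigma$.

**Lemma 8.** *Suppose the instance is not solvable. Let $\sigma_1,\dots,\sigma_T$ be distinct symbols, let $\mu_1,\dots,\mu_T$ be arbitrary replies, and put*
$$
\boldsymbol y=\sum_{t=1}^T\big(\boldsymbol e_{\sigma_t}+\Delta(\mu_t)\big). \tag{7}
$$
*Then $\boldsymbol y$ is small, at most $4T$ symbols are visible in $\boldsymbol y$, and at least $k$ of the $\sigma_t$ are visible in $\boldsymbol y$.*

*Proof.* Each summand in (7) has coordinates of absolute value at most $U$ and involves at most four symbols. This proves the first two claims.

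Let $\nu$ be the number of visible $\sigma_t$, and let $H$ be the set of the other $T-\nu$ announced symbols. We regard the replies $\mu_t$ as $T$ distinct objects, even if some of them are equal.

*Linking the replies.* Let $\sigma\in H$. The $\boldsymbol e_\sigma$ coordinate of $\boldsymbol y$ vanishes, so exactly one reply reads $\sigma$. Call that reply *regular*. It is the only reply whose head has label $\sigma$. All state coordinates with label $\sigma$ vanish, so exactly one reply has a tail with label $\sigma$, and this tail equals that head. Call this second reply the *successor* of the first.

Distinct regular replies have distinct successors, since the labels differ. Exactly $\nu$ replies are not regular, and we assign them no successor. The successor relation thus splits the replies into some directed cycles and exactly $\nu$ directed paths, where a path may be a single reply.

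*Cutting into runs.* Along a path or cycle, the stage advances cyclically through $1,\dots,d$. Cut after every reply of stage $d$, and call the pieces *runs*. A run has at most $d$ replies, all with the same register. Call a run *outer* if it is the first or last run of a path, and *inner* otherwise. There are at most $2\nu$ outer runs.

An inner run passes through all the stages $1,\dots,d$. It follows a regular reply of stage $d$, and its register is the symbol $\sigma\in H$ read by that reply. Distinct inner runs therefore have distinct registers.

*Counting the runs.* An inner run with register $\sigma$ contributes a sum $\sum_p\pm u_p$ to the $\boldsymbol g_\sigma$ coordinate. This sum is nonzero because the instance is not solvable. But $\sigma\in H$, so that coordinate of $\boldsymbol y$ is zero. Some other run must have register $\sigma$, and that run must be outer.

It follows that there are at most $2\nu$ inner runs, and at most $4\nu$ runs in all. Hence $4dk=T\le4\nu d$, and $\nu\ge k$. ∎

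**Lemma 9.** *If the instance is not solvable, then every $B\subset\mathbb R$ with $|B|\le2^k$ has $B_T=\emptyset$.*

*Proof.* Suppose $\beta_0\in B_T$. Split $[R]$ into $T$ blocks of size $88d$, and consider sequences $\sigma_1,\dots,\sigma_T$ with $\sigma_t$ in block $t$. For each sequence, use Definition 4 to fix replies $\mu_t$ and points $\beta_t\in B_{T-t}$ with
$$
|\beta_{t-1}+\kappa(\boldsymbol e_{\sigma_t}+\Delta(\mu_t))-\beta_t|<1\qquad(t\in[T]).
$$
The vector $\boldsymbol y$ in (7) then satisfies $|\beta_T-\beta_0-\kappa(\boldsymbol y)|<T$. By (K1), sequences with different vectors $\boldsymbol y$ end at different points $\beta_T\in B$.

Choose the $\sigma_t$ independently and uniformly from their blocks. Fix a vector $\boldsymbol y_0$ that occurs, and let $\pi_t$ be the probability that $\sigma_t$ is visible in $\boldsymbol y_0$. By Lemma 8,
$$
\sum_t\pi_t\le\frac{4T}{88d}=\frac{2k}{11},
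$$
and the event $\boldsymbol y=\boldsymbol y_0$ requires at least $k$ of the $\sigma_t$ to be visible in $\boldsymbol y_0$. Therefore
$$
\Pr[\boldsymbol y=\boldsymbol y_0]\le\sum_{|I|=k}\ \prod_{t\in I}\pi_t\le\frac{(2k/11)^k}{k!}\le\Big(\frac{2e}{11}\Big)^k<2^{-k}.
$$
So more than $2^k$ vectors occur, and $|B|>2^k$. ∎

### 3.4 The reduction and its consequences

*Proof of Theorem 3.* Let $\lambda$ be the larger of the length of the Partition instance and a sufficiently large integer constant. Then $d\le\lambda$ and $\log U\le\lambda$. Take $k=\lambda^{14}$, and define $f$ by (2) and (6). This takes polynomial time.

The signomial $f$ has $3(2R^3d+R)$ terms. Its coefficients have absolute value at most $2R$, and its exponents have bit length $O(R^2d\lambda)$. Since $R=352d^2k$, we have $s=O(R^5d^2\lambda)=O(k^5\lambda^{13})$. For $\lambda$ large enough, this gives
$$
k^3\le R^3\le s\le k^6 .
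$$

If the instance is solvable, Lemmas 5 and 7 give an exact modulator with at most $R^2d\le s$ terms, all with coefficient one. Its exponents $\kappa(\boldsymbol y_\xi)$ have polynomial bit length. This is case (a).

If the instance is not solvable, consider a modulator of size $N\le2^{s^{1/6}}\le2^k$. Its exponent set has $B_T=\emptyset$ by Lemma 9, so (3) applies. Here $C$ and $M$ are $O(R^4d)$, and $\log D=O(k^2\lambda^6)$. For every $N\le2^k$ we thus have
$$
\log_2\!\big(4CD^2(2MN)^{2T}\big)=O(k^2\lambda^6),
$$
which is at most $k^3\le s$. This is case (b). ∎

A heuristic for choosing exponents need not recognize when it has failed. The theorem still applies to it, because its output can be tested without solving a convex program.

**Corollary 10.** *Let $X$ be as in Theorem 3. Suppose a polynomial-time algorithm, on every instance of case (a), lists rational exponents that support some modulator $w$ with $f_X[w]>-2^{-s}$. Then $\mathrm P=\mathrm{NP}$.*

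*Proof.* Run the algorithm, up to its time bound, on the signomial built from a Partition instance. Reject if it returns no list. Apart from finitely many instances, a returned list $B$ has at most $2^k$ elements. We can compute $B_T$ in polynomial time from Definition 4.

If the instance is not solvable, then $B_T=\emptyset$ by Lemma 9. If it is solvable, let $B'\subset B$ be the exponent set of $w$. Lemma 6 and the last estimate above force $B'_T\ne\emptyset$. By induction $B'_t\subset B_t$ for all $t$, so $B_T\ne\emptyset$. ∎

The corollary includes rules that return a pair $(\hat{\boldsymbol\alpha},\ell)$ for which $\mathrm{Sig}(\hat{\boldsymbol\alpha},\boldsymbol 1)^\ell$ has polynomially many terms, since those terms can be listed efficiently.

The reduction also applies to Pólya multipliers. The function $h$ is a Laurent polynomial in $y=e^x$ that is positive for $y>0$. By Pólya's theorem, some polynomial with nonnegative coefficients multiplies it into one with nonnegative coefficients. Any nonzero multiplier of this kind is an exact modulator for $f$. So it is NP-hard to tell whether the sparsest one has at most $s$ terms or more than $2^{s^{1/6}}$.

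## 4 Polynomial gaps with small data

Theorem 3 uses large exponents and a small tolerance. This section shows that finding a modulator within any polynomial of the optimal size is NP-hard without either feature.

**Theorem 11.** *Fix an integer $c\ge1$. Consider pairs $(f,X)$ in $n$ variables with the following properties:*

- *$f$ is a quadratic polynomial in $\exp\boldsymbol x$, with coefficients in $[-1,1]$ that have a common denominator at most $n^9$;*
- *$X$ is a product of simplices with integer vertices, and every monomial of $f$ takes values in $[1,3n^{10}]$ on $X$;*
- *$f_X^\star=0$.*

*It is NP-hard to distinguish between these cases.*

*(a) Some $w=\mathrm{Sig}(\hat{\boldsymbol\alpha},\boldsymbol 1)$ with at most $n$ terms and exponents in $\{0,1\}^n$ has $f_X[w]\ge-1/2$.*

*(b) Every modulator $w$ with at most $n^c$ terms has $f_X[w]<-1$.*

The bounds on the data do not depend on $c$. Suppose an algorithm always finds a modulator with error at most $1$, in time polynomial in the *unary* input length and the least size of a modulator with error at most $1/2$. For large enough $c$, running it with a time limit would separate (a) from (b). Thus no such algorithm exists unless $\mathrm P=\mathrm{NP}$.

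### 4.1 Signomials that encode graph coloring

Let $G=(V,E)$ be a graph with $r$ vertices and at least one edge. Write $\chi$ for its chromatic number and $\chi_f$ for its fractional chromatic number. By linear programming duality, some probability distribution $\pi$ on $V$ gives every independent set mass at most $1/\chi_f$.

For $K>0$, define
$$
F_G(\boldsymbol x)=\sum_{ij\in E}(e^{x_i}-1)(e^{x_j}-1),\qquad Y=\Big\{\boldsymbol x\in\mathbb R^V_+:\sum_i x_i=K\Big\}.
$$
This is the Motzkin–Straus form [13] in the variables $e^{x_i}-1$. We take $k$ independent blocks of variables, and set
$$
F(\boldsymbol x_1,\dots,\boldsymbol x_k)=\sum_{t=1}^kF_G(\boldsymbol x_t),\qquad X=Y^k .
$$
The vertices of $X$ correspond to words in $V^k$: letter $t$ names the coordinate of block $t$ that equals $K$. The function $F$ is nonnegative on $X$ and vanishes at every vertex.

**Lemma 12.** *Some $w=\mathrm{Sig}(\hat{\boldsymbol\alpha},\boldsymbol 1)$ with $\chi^k$ terms and exponents in $\{0,1\}^{kr}$ has $F_X[w]\ge-kr^3e^{K/2}$.*

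*Proof.* First let $k=1$. Take color classes $I_1,\dots,I_\chi$, write $x(I)=\sum_{i\in I}x_i$, and put $w=\sum_a e^{x(I_a)}$. Before like terms are collected, $wF_G$ has one negative term $-e^{x(I_a)+x_i}$ for each color $a$, edge $ij$, and endpoint $i$. There are at most $r^3$ of these.

If $i\in I_a$, pair this term with the positive term $e^{x(I_a)+x_i+x_j}$. The pair is $Y$-AGE because $x_j\ge0$. Since $I_a$ is independent, no positive term is used twice.

If $i\in I_b$ with $b\ne a$, then on $Y$ we have $x(I_a)+x(I_b)\le K$, and so
$$
x(I_a)+x_i\le x(I_a)+x(I_b)\le K/2+\max\{x(I_a),x(I_b)\}.
$$
Hence $e^{K/2}w-e^{x(I_a)+x_i}$ is $Y$-AGE. Altogether, $w\cdot(F_G+r^3e^{K/2})$ is $Y$-SAGE.

For general $k$, use the modulator $\prod_t w(\boldsymbol x_t)$. Multiply the certificate for each block by the modulators of the other blocks, and add the results. ∎

Our lower bounds use one calculation. Let $S$ be a nonempty set of vertices of $X$, and define $v$ and $L$ as in Lemma 2, with $b=1/w$. Fix an exponent $\boldsymbol\beta$ and a block $t$. Put $M=v(\boldsymbol\beta)$, and let $M_i$ be the same maximum restricted to those vertices in $S$ whose letter $t$ is $i$. An empty maximum is zero.

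Multiplying $e^{\boldsymbol\beta\cdot\boldsymbol x}$ by $e^{x_{ti}}$ changes its value under $L$ to $\max\{e^KM_i,M\}$. For $i\ne j$, multiplying it by $e^{x_{ti}+x_{tj}}$ changes the value to $\max\{e^KM_i,e^KM_j,M\}$. Therefore
$$
L\big(e^{\boldsymbol\beta\cdot\boldsymbol x}(e^{x_{ti}}-1)(e^{x_{tj}}-1)\big)=-\big(e^K\min\{M_i,M_j\}-M\big)_+\le0. \tag{8}
$$

**Lemma 13.** *If a modulator $w$ of size $N$ has $F_X[w]\ge-\varepsilon$, then*
$$
N\ge\Big(\frac1{\chi_f}+\frac{1+\varepsilon}{e^K}\Big)^{-k}.
$$

*Proof.* For a word $\tau$ of length at most $k$, let $S_\tau$ be the set of vertices whose words begin with $\tau$. Let $v_\tau$ and $L_\tau$ be the corresponding objects, and put
$$
Z_\tau=L_\tau(w)=\sum_{\boldsymbol\beta}\ \max_{\boldsymbol x\in S_\tau}\frac{w_{\boldsymbol\beta}e^{\boldsymbol\beta\cdot\boldsymbol x}}{w(\boldsymbol x)} .
$$
(In information theory, $\log Z_\tau$ is known as a maximal leakage [10].) The empty word has $Z_\tau\le N$, and every word of length $k$ has $Z_\tau=1$.

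Fix $\tau$ of length $t-1<k$ and an exponent $\boldsymbol\beta$ of $w$. In block $t$ we have $M=v_\tau(\boldsymbol\beta)$ and $M_i=v_{\tau i}(\boldsymbol\beta)$. Put $\theta=\max_{ij\in E}\min\{M_i,M_j\}$. By (8), every edge in every block contributes a nonpositive amount to $L_\tau(e^{\boldsymbol\beta\cdot\boldsymbol x}F)$. Keeping only an edge of block $t$ that attains $\theta$ gives
$$
L_\tau(e^{\boldsymbol\beta\cdot\boldsymbol x}F)\le M-e^K\theta .
$$
The set $\{i:M_i>\theta\}$ is independent, and every $M_i$ is at most $M$. Thus
$$
\sum_i\pi_iM_i\le\frac M{\chi_f}+\theta\le\Big(\frac1{\chi_f}+e^{-K}\Big)M-e^{-K}L_\tau(e^{\boldsymbol\beta\cdot\boldsymbol x}F).
$$
Multiply by $w_{\boldsymbol\beta}$ and sum over $\boldsymbol\beta$. By (1) we have $L_\tau(wF)\ge-\varepsilon Z_\tau$, and so
$$
\min_i Z_{\tau i}\le\sum_i\pi_iZ_{\tau i}\le\Big(\frac1{\chi_f}+\frac{1+\varepsilon}{e^K}\Big)Z_\tau .
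$$
Applying this inequality $k$ times, starting from the empty word, proves the lemma. ∎

*Proof of Theorem 11.* We use two published results. For every fixed $\epsilon\in(0,1/2)$, it is NP-hard to distinguish $r$-vertex graphs with $\chi\le r^\epsilon$ from those with $\chi\ge r^{1-\epsilon}$ [19]. Also, every graph satisfies $\chi\le(1+\log r)\chi_f$ [12].

Take $k=c+2$ and $\epsilon=1/k$. We may assume that $G$ has an edge and that $r$ is large in terms of $k$. Put $K=\lceil10\log r\rceil$ and $f=r^{-9}F$, so that $n=kr$ and $r^{10}\le e^K\le3r^{10}$. The pair $(f,X)$ has the listed properties.

If $\chi\le r^{1/k}$, Lemma 12 gives a modulator with at most $r\le n$ terms and $f_X[w]\ge-2k/r\ge-1/2$.

Suppose instead that $\chi\ge r^{1-1/k}$, and that a modulator of size $N$ has $f_X[w]\ge-1$. Apply Lemma 13 with $\varepsilon=r^9$, and use $\chi_f\le r$. For large $r$,
$$
N\ge\Big(\frac1{\chi_f}+\frac2r\Big)^{-k}\ge\Big(\frac{\chi_f}3\Big)^k\ge\frac{r^{c+1}}{(3+3\log r)^k}>n^c . \qquad ∎
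$$

### 4.2 A second worked example

Let $G$ be a single edge, take $K=4k$, and scale $F$ to
$$
f(\boldsymbol x)=e^{-3k}\sum_{t=1}^k(e^{x_{t1}}-1)(e^{x_{t2}}-1).
$$
This signomial has $3k+1$ terms, some of which reach magnitude $e^k$ on $Y^k$. Let $\mathcal X$ be the family of line segments joining two distinct vertices of $Y^k$. Then $f_X^\star=0$ for every $X\in\mathcal X$.

**Theorem 14.** *Let $k\ge5$. For each $X\in\mathcal X$, some $w=\mathrm{Sig}(\hat{\boldsymbol\alpha},\boldsymbol 1)$ with two terms has $f_X[w]\ge-1/2$. Every modulator $w$ with fewer than $2^k$ terms has $f_X[w]<-1$ for some $X\in\mathcal X$.*

*Proof.* Given $X$, choose a block $t_0$ in which the words of its endpoints differ, and put $w=e^{x_{t_01}}+e^{x_{t_02}}$.

If the words agree in block $t$, then one coordinate of that block vanishes on $X$, say $x_{t2}$. In that case
$$
F_G(\boldsymbol x_t)=(e^{x_{t1}+x_{t2}}-e^{x_{t1}})+(1-e^{x_{t2}})
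$$
is a sum of two $X$-AGE functions. If the words differ in block $t$, then on $X$ the two monomials of $w$ equal $e^{x_{t1}}$ and $e^{x_{t2}}$, in a fixed order. The decomposition from Lemma 12 then shows that $w\cdot(F_G(\boldsymbol x_t)+8e^{K/2})$ is $X$-SAGE. Summing over the blocks gives $f_X[w]\ge-8ke^{-k}\ge-1/2$.

Now let $w$ have size $N<2^k$. At each of the $2^k$ vertices, some term of $w$ supplies at least a fraction $1/N$ of its value. Two vertices share such a term, say the one with exponent $\boldsymbol\beta$. Let $S$ consist of these two vertices, and let $X$ be the segment between them.

We have $L(w)\le2$. In a block where the two words differ, $w_{\boldsymbol\beta}\min\{M_1,M_2\}\ge2^{-k}$ and $w_{\boldsymbol\beta}M\le1$. All other contributions in (8) are nonpositive, so $L(wF)\le1-2^{-k}e^{4k}$. By (1),
$$
f_X[w]\le-\tfrac12\big((e/2)^k-e^{-3k}\big)<-1 . \qquad ∎
$$

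## 5 The gain from adaptation at fixed relative error

In Theorems 3 and 14, the tolerance is exponentially small compared with the terms of $f$. If we allow a fixed relative change in the coefficients, one explicit modulator competes with all adapted ones.

**Theorem 15.** *Let $X\subset\mathbb R^n$ be arbitrary. Let $P\ne0$ and $Q$ be posynomials whose exponents are among the $m$ rows of $\boldsymbol\alpha$. Suppose $w\cdot(P-Q)$ is $X$-SAGE for some modulator $w$ of size $N$. For $\eta>0$, put*
$$
\ell=\Big\lfloor\frac{\log N}{\log(1+\eta)}\Big\rfloor,\qquad \tilde w=\sum_{i=0}^{\ell}\big((1+\eta)P\big)^iQ^{\ell-i}.
$$
*Then $\tilde w\cdot((1+\eta)P-Q)$ is $X$-SAGE. The exponents of $\tilde w$ are among those of $\mathrm{Sig}(\boldsymbol\alpha,\boldsymbol 1)^\ell$, so $\tilde w$ has at most $m^\ell\le N^{\log m/\log(1+\eta)}$ terms.*

In optimization one writes $f-\gamma=P-Q$. The modulator $\tilde w$ depends only on $P$, $Q$, $N$, and $\eta$. It requires no knowledge of $X$ or of the exponents of $w$.

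*Proof.* We first restate sparsity preservation. Let $p_a$ and $q_b$ be monomials with positive coefficients, with repeated exponents allowed. If $\sum_ap_a-\sum_bq_b$ is $X$-SAGE, then there are numbers $\theta_{ab}\ge0$ with
$$
q_b\le\sum_a\theta_{ab}\,p_a\ \text{ on }X\text{ for each }b,\qquad \sum_b\theta_{ab}\le1\ \text{ for each }a. \tag{9}
$$
Indeed, collect like terms within each of the two sums. At each exponent, let the part common to both sums cover itself. Sparsity preservation covers the remaining negative terms by shares of the remaining positive terms. Finally, divide these shares proportionally among monomials with equal exponents.

Put $P'=P^{\ell+1}$ and $Q'=Q^{\ell+1}$. The function $w(P'-Q')$ is a posynomial multiple of $w(P-Q)$, so it is $X$-SAGE. Write $P'=\sum_ap_a$, $Q'=\sum_bq_b$, and $w=\sum_{i=1}^N\omega_i$ as sums of their terms. By (9), there are numbers $\theta_{ia,jb}\ge0$ with
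$$
\omega_jq_b\le\sum_{i,a}\theta_{ia,jb}\,\omega_ip_a\ \text{ on }X,\qquad \sum_{j,b}\theta_{ia,jb}\le1 .
$$
Sum the first inequality over $j$, divide by $w$, and use $\omega_i\le w$. With $\Theta_{ab}=\sum_{i,j}\theta_{ia,jb}$, this gives
$$
q_b\le\sum_a\Theta_{ab}\,p_a\ \text{ on }X,\qquad \sum_b\Theta_{ab}\le N .
$$
So $NP'-Q'$ is the sum of a posynomial and the $X$-AGE functions $\sum_a\Theta_{ab}p_a-q_b$. Since $(1+\eta)^{\ell+1}\ge N$, the function
$$
\tilde w\cdot\big((1+\eta)P-Q\big)=(1+\eta)^{\ell+1}P'-Q'
$$
is also $X$-SAGE. ∎

## 6 Discussion and Conclusion

We have given worst-case answers to the two questions about modulators in [15]. Adapting the exponents to $X$ can save exponentially many terms at high accuracy, and saves at most quasi-polynomially many at a fixed relative error in the coefficients. Unless $\mathrm P=\mathrm{NP}$, no efficient method always finds a modulator within a polynomial of the best size. With binary data and high accuracy, the obstruction is exponential and already appears on an interval. A rule for choosing $\hat{\boldsymbol\alpha}$ with a polynomial guarantee will therefore need further assumptions on the problem or on the accuracy.

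Three questions remain open. First, Theorem 3 gives an exponential gap at exponentially small error, while Theorem 11 gives polynomial gaps at inverse-polynomial relative error. We do not know whether an exponential gap is NP-hard in the second regime. Second, our lower bounds use the positivity of the modulator's coefficients, so they do not cover multipliers of mixed sign that are merely positive on $X$. Third, we have studied only the minimax-free hierarchy. The experiments in [15] show that it can help to include constraints in the Lagrangian even when they already define $X$, and it would be useful to know how hard it is to choose sparse Lagrange multipliers for them.
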